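# MINIMAX MODEL CHECKING WITH A LABEL BUDGET: THE PRICE OF AN UNKNOWN PROJECTION DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression model is to be checked with $n$ responses, chosen from a pool of $N$ covariate vectors in $\mathbb R^p$. The departure from the model is an $s$-smooth function of $d<p$ unknown linear projections. We show that the minimax separation rate over all sequential sampling rules and all tests is $\{n^{-2}(n/N)^{d/p}\log n\}^{s/(4s+d)}$. This holds for parametric and semiparametric models when the exponent of the rate lies strictly between $1/4$ and $1/2$ and the model can be estimated faster than the rate. One batch of random clusters attains it, and adapting to the responses cannot remove even the logarithm. Not knowing the directions, which costs only a logarithm under uniform sampling, costs a power of $N/n$. We also determine the rate when the directions are known approximately.

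**Keywords and phrases:** Cluster sampling; Dimension reduction; Lack-of-fit test; Measurement constraints; Minimax rate; Sequential design.

## 1. Introduction

In many large datasets the covariates are already recorded, while each response has a cost. Subsampling methods such as that of Wang, Zhu and Ma (2018) choose the responses that best estimate a given model. Han, Ma, Ren and Wang (2023) asked how to spend the budget on checking the model instead. They let the departure depend on one projection of the covariates, estimated it from a pilot sample, and sampled where it appeared large. Their analysis concerns one kernel statistic, and assumes that the direction is either given or estimated at the parametric rate. It leaves open what the best procedure can achieve. In closing, they also raised the question of gaining power from a more accurate direction.

Let $(\mathbf X_i,Y_i)$, $i\le N$, be independent copies from

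$$Y=F(\mathbf X)+\varepsilon,\qquad \mathbf X\in[0,1]^p. \tag{1.1}$$

The pool of all $N$ covariate vectors is observed. A *procedure* reveals at most $n$ of the responses and then accepts or rejects. Each choice may depend on the pool, the responses already seen and independent randomization.

Let $\mathcal G$ be the null model and $\|\cdot\|$ the norm of $L^2(P_{\mathbf X})$. Fix $1\le d<p$. The Hölder ball $\mathcal H(s,L)$ consists of the functions on $\mathbb R^d$ whose derivatives of order less than $s$ are bounded by $L$, those of the highest such order being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. To describe what is known about the directions, let $\mathbf P$ be the orthogonal projection on a given $d$-dimensional subspace, and put

$$\mathcal B_\tau=\{\mathbf B\in\mathbb R^{p\times d}:\mathbf B^\top\mathbf B=\mathbf I,\ \|(\mathbf I-\mathbf P)\mathbf B\|_{\rm op}\le\tau\}.$$

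The directions are unknown if $\tau=1$ and known if $\tau=0$. We test

$$\mathbb H_0:F\in\mathcal G\qquad\text{versus}\qquad\mathbb H_1:F\in\mathcal F(\rho). \tag{1.2}$$

Here $\mathcal F(\rho)$ consists of the functions $F(\mathbf x)=G(\mathbf x)+M(\mathbf B^\top\mathbf x)$ with $G\in\mathcal G$, $M\in\mathcal H(s,L)$, $\mathbf B\in\mathcal B_\tau$ and $\inf_{G'\in\mathcal G}\|F-G'\|\ge\rho$. For fixed $\alpha\in(0,1/2)$, the *minimax radius* $\rho^*$ is the infimum of the $\rho$ for which some procedure has both error probabilities at most $\alpha$.

Without selection, the rate for a known $d$-dimensional projection is $n^{-2s/(4s+d)}$ (Ingster and Suslina, 2003; Guerre and Lavergne, 2002). Projection tests aim to retain low-dimensional behaviour when the directions are unknown (Lavergne and Patilea, 2008; Xia, 2009; Guo, Wang and Zhu, 2016). Sang, Lin and Zhu (2026) use auxiliary covariates to regularize a test, but do not select the responses. Selection from a pool has been studied in property testing (Balcan et al., 2012; Alon, Hod and Weinstein, 2016) and in two-sample testing (Li et al., 2022). The idea of labelling neighbouring points appears in Balcan et al. (2012), and near replicates are classical in lack-of-fit testing (Christensen, 1989). To our knowledge, the minimax radius for unknown directions and a finite pool has not been determined.

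In this paper we prove, under Assumptions 1–4 below, that

$$\rho^*\asymp\rho_n:=\left\{\frac{\log n}{n^2}\left(\frac{n\,\tau^{p-d}}{N}\right)^{d/p}\right\}^{s/(4s+d)},\qquad (n/N)^{1/d}\le\tau\le1. \tag{1.3}$$

The formula has three consequences.

- Selection improves on uniform subsampling by a power of $N/n$, even when nothing is known about the departure.
- The ambient dimension $p$ enters the exponent, although it is absent without selection. No scheme that learns the directions from the budget can avoid this.
- Adapting the design to the responses gains at most a constant factor. This contrasts with sparse signal detection, where adaptive sampling removes the logarithmic cost of searching (Haupt, Castro and Nowak, 2011; Castro, 2014).

Section 2 gives the procedure and the matching bounds. Section 3 discusses the direction, the tuning and the pool size. Section 4 concludes, and all proofs are in the Appendix.

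## 2. Methodology

Write $|\cdot|$ for Euclidean length or cardinality. Put

$$\boldsymbol\Lambda=\mathbf P+\tau(\mathbf I-\mathbf P),\qquad r=(n\tau^{p-d}/N)^{1/p},$$

so that $\rho_n^{4+d/s}=n^{-2}r^d\log n$. Diameters of sets of pool points are measured after applying $\boldsymbol\Lambda$, which is the identity when $\tau=1$. For $\mathbf B\in\mathcal B_\tau$ we have $|\mathbf B^\top\mathbf z|\le\sqrt2|\boldsymbol\Lambda\mathbf z|$.

**Assumption 1.** *(Errors) $\mathbb E(e^{\omega\varepsilon}\mid\mathbf X)\le e^{\omega^2/2}$ for all real $\omega$.*

**Assumption 2.** *(Model) The members of $\mathcal G$ are bounded by $L$. For some $\delta_n\ge n^{-1/2}$, there is a $\delta_n$-net $\mathcal G_n\subset\mathcal G$ in the supremum norm with $\log|\mathcal G_n|\le n\delta_n^2$.*

**Assumption 3.** *(Sample sizes) $n\le N$, $(n/N)^{1/d}\le\tau\le1$, and $\rho_n\le n^{-1/4-\eta}$ for a fixed $\eta>0$.*

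**Assumption 4.** *(Lower bound) $\mathbf X$ has a bounded density, and $\rho_n\ge\max(n^{-1/2+\eta},\delta_n\log^4n)$.*

**Remark 1.** Assumption 1 allows binary responses and unknown heteroscedasticity. The error probabilities defining $\rho^*$ are uniform over these error laws. Assumption 2 holds with $\delta_n\asymp(\log n/n)^{1/2}$ for models that are Lipschitz in a bounded parameter. It holds with $\delta_n\asymp n^{-t/(2t+1)}$ for additive, partially linear, single-index and varying coefficient models with bounded parameters and univariate components in a $t$-Hölder ball. The bound on $\rho_n$ in Assumption 3 is automatic, for small $\eta$, if $s>d/4$. □

### 2.1 Test construction

Suppose $s$ lies in a known interval $[s_0,s_1]$ with $s_0>0$. Label the first $n_0=\lfloor n/2\rfloor$ units, and let $\widehat G$ be their least squares fit over $\mathcal G_n$. Let $\mathcal D$ be the set of pairs $(\mathbf B,h)$ in which $h\in[n^{-1/s_0},1]$ is a power of two and $\mathbf B$ belongs to a minimal $n^{-1/\min(s_0,1)}$-net of $\mathcal B_\tau$. Its size is polynomial in $n$.

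Consider a labelled set $\mathcal C$ of other units, with residuals $\widehat\epsilon_i=Y_i-\widehat G(\mathbf X_i)$, and a pair $(\mathbf B,h)\in\mathcal D$. Let $l_*$ be the least $l\ge0$ with $2^lh\ge\operatorname{diam}\mathcal C$. Starting from $\mathcal C_0=\mathcal C$, define the following for $l=0,\ldots,l_*$.

- $\boldsymbol\Pi_l$ is the hat matrix, on $\mathcal C_l$, for piecewise polynomials in $\mathbf B^\top\mathbf X$ of degree at most $s_1$ on the grid of side $2^lh$.
- For $G\in\mathcal G_n$, $\mathbf u_{l,G}$ is the vector $(\mathbf I-\boldsymbol\Pi_l)(G-\widehat G)|_{\mathcal C_l}$, scaled to unit length unless it is zero.
- $\mathcal C_{l+1}=\{i\in\mathcal C_l:(\boldsymbol\Pi_l)_{ii}>1/2\}$.

Extend these matrices and vectors by zero to $\mathcal C$, and set

$$\mathbf A=\sum_{l=0}^{l_*}(\boldsymbol\Pi_l-\operatorname{diag}\boldsymbol\Pi_l),\qquad T=\widehat{\boldsymbol\epsilon}^\top\mathbf A\widehat{\boldsymbol\epsilon}+2\sum_{l=0}^{l_*}\max_{G\in\mathcal G_n}(\mathbf u_{l,G}^\top\widehat{\boldsymbol\epsilon})^2.$$

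Deleting the diagonal, as in Guerre and Lavergne (2005), removes the unknown variances. It also removes the signal at points of high leverage, so those points are passed on to a coarser grid. With $D=(1+\operatorname{diam}\mathcal C/h)^d$ and $b_n=n\delta_n^2\log^3n$, the rejection rule is

$$T>C_0\{(D\log n)^{1/2}+b_n\}. \tag{2.1}$$

### 2.2 Optimal sampling strategy

A cluster of $n$ pool points can have diameter of order $r$. Every admissible projection of it then occupies about $(r/h)^d$ cells instead of $h^{-d}$. Balancing $n\rho^2$ against $\{(r/h)^d\log n\}^{1/2}$ at $h=\rho^{1/s}$ suggests (1.3). A single cluster may miss the departure, so we use clusters of many sizes, in the spirit of Levin's work investment strategy (Goldreich, 2017).

Take the next $N_1$ units after the pilot, where $N_1\ge N/4$ is the largest power of two not exceeding $N-n_0$. Cover $\boldsymbol\Lambda[0,1]^p$ by $O(\tau^{-d})$ disjoint cubes of side $\tau$. Order the points $\boldsymbol\Lambda\mathbf X_i$ first by cube, and within each cube along a Peano curve, that is, a rescaled $(1/p)$-Hölder map of $[0,1]$ onto $[0,1]^p$ (Milne, 1980).

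Fix a large integer $a$. Let $k_j$ be the largest power of two not exceeding $n/\{4a2^j(j+1)^4\}$, for the levels $j=0,\ldots,j_*$ at which this bound is at least one. Cut the ordered list into consecutive *level-$j$ blocks* of size $k_j$. These partitions are nested.

**Algorithm 1** Model checking via multiscale cluster sampling

**Step 1 (Pilot study)** Label the first $n_0$ units and compute $\widehat G$.

**Step 2 (Sampling)** At each level $j$, draw $a2^j(j+1)^2$ blocks independently and uniformly, and label all their units.

**Step 3 (Test)** Reject if (2.1) holds for some sampled block and some $(\mathbf B,h)\in\mathcal D$.

Step 2 uses at most $(n/4)\sum_j(j+1)^{-2}<n/2$ labels. No choice of unit depends on a response.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $a$, $C_0$ and $\Gamma$ such that, for all large $n$ and every law of $\mathbf X$, Algorithm 1 has level $\alpha$, and has power at least $1-\alpha$ on $\mathcal F(\rho)$ whenever*

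$$\rho\ge\Gamma\max(\rho_n,\ \delta_n\log^4n).$$

### 2.3 The limits of sequential sampling

A sequential rule could look for promising directions and flatten its clusters accordingly. The next theorem, which is the main result, shows that this cannot improve the rate.

**Theorem 2.** *Suppose Assumptions 2–4 hold and the errors are $\mathcal N(0,1)$, independent of $\mathbf X$. There are constants $\kappa_0,C>0$ such that, for each fixed $\kappa\in(0,\kappa_0]$ and uniformly over all procedures,*

$$\inf_{F\in\mathcal F(\kappa\rho_n/2)}\Pr\nolimits_F(\text{reject})\le\sup_{G\in\mathcal G}\Pr\nolimits_G(\text{reject})+C\kappa^4+o(1).$$

Choosing $C\kappa^4<1-2\alpha$ and applying Theorem 1 gives the rate.

**Corollary 1.** *Under Assumptions 1–4, $\rho^*\asymp\rho_n$, and Algorithm 1 attains this rate.*

The gain from the pool requires a design that differs from uniform sampling even when the model is correct.

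**Corollary 2.** *Let $\tau=1$, and suppose the conditions of Theorem 2 hold with $N$ replaced by $n$. Consider a procedure whose labelled sample, under some $G_0\in\mathcal G$, is within total variation $o(1)$ of $n$ independent copies of $(\mathbf X,Y)$. Whatever the pool size, it obeys the bound of Theorem 2 with $\rho_n$ replaced by $(n^{-2}\log n)^{s/(4s+d)}$.*

Corollary 2 covers any pilot-based rule whose sampling weights become equal under the null with probability tending to one. Han et al. (2023, Section 2.3) report this behaviour for their weights. Such a rule can add power against departures that the pilot already sees, but it cannot improve the worst-case rate.

## 3. Practical guidelines

### 3.1 Information on the direction

By Corollary 1, knowing the directions to within $\tau$ is worth as much as multiplying the pool size by $\tau^{-(p-d)}$. At $\tau=(n/N)^{1/d}$ the rate is $\{\log n/(nN)\}^{s/(4s+d)}$. The following elementary benchmark shows that further accuracy can remove at most the logarithm.

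**Proposition 1.** *Let $\tau=0$. Suppose Assumptions 1, 2 and 4 hold with $\rho_n$ replaced by $\rho_n^\circ=(nN)^{-s/(4s+d)}$, and $\rho_n^\circ\le n^{-1/4-\eta}$. Then $\rho^*\ge c\rho_n^\circ$ for a constant $c>0$.*

Where both rates apply, the price of unknown directions is therefore $(N/n)^{(1-d/p)s/(4s+d)}$, up to a logarithmic factor.

### 3.2 Bandwidth and dimension

Step 3 scans all bandwidths, as in Baraud, Huet and Laurent (2003), so $s$ need not be known. When $\tau=1$, the design depends on none of $s$, $d$ and $\mathcal G$. A Bonferroni correction over $d<p$ then adapts to the number of directions with the same labels and the same rate.

### 3.3 Choice of the pool size

Take a linear null model with bounded coefficients, a bounded covariate density, $s>d/4$ and $N=n^{1+\gamma}$. The usual two-point argument gives $\rho^*\ge cn^{-1/2}$ for every design. Hence, up to logarithms, the rate is $n^{-\beta}$ with $\beta$ as follows.

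| Sampling | Exponent $\beta$ | Pool size at which $\beta=1/2$ |
|---|---|---|
| Uniform | $2s/(4s+d)$ | none |
| Optimal, directions unknown | $\min\{(2+\gamma d/p)s/(4s+d),\,1/2\}$ | $n^{1+p/(2s)}$ |
| Optimal, directions known | $\min\{(2+\gamma)s/(4s+d),\,1/2\}$ | $n^{1+d/(2s)}$ |

With unknown directions, the pool size needed for the parametric exponent does not depend on $d$.

## 4. Concluding remarks

Formula (1.3) gives the joint value of labels, unlabelled data and knowledge of the directions in model checking. It does not settle the logarithmic factors near the rate $n^{-1/2}$, rates of order $n^{-1/4}$ or slower, or null models for which $\delta_n\log^4n$ exceeds $\rho_n$. The dimension $p$ is fixed throughout. We have not optimized the constants or studied finite samples, and enumerating $\mathcal G_n$ is expensive when the model has nonparametric components.

## A. Appendix: Proofs

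Constants $c,C$ depend only on the fixed parameters, never on $\kappa$ or $\Gamma$, and $n$ is large. We use three standard results.

**(T1)** If $\boldsymbol\varepsilon$ has independent coordinates as in Assumption 1 and $\mathbf A$ has zero diagonal, then $|\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon|\le C(\|\mathbf A\|_{\rm F}\sqrt x+\|\mathbf A\|_{\rm op}x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

**(T2)** For martingale differences $\zeta_u$ in a Hilbert space and $q\ge2$, $\mathbb E\|\sum\zeta_u\|^q\le C_q\mathbb E(\sum\|\zeta_u\|^2)^{q/2}$ (Burkholder, 1991).

**(T3)** For $N$ independent points with law $P$ and a fixed VC class, with probability $1-o(1)$ every set $Q$ in the class contains at most $2NP(Q)+C\log N$ of the points (Boucheron, Bousquet and Lugosi, 2005, Section 5).

We begin with four lemmas. The first three yield Theorem 1. The fourth reduces Theorem 2 to a statement about data generated under the null, which Propositions A.1 and A.2 then establish. Write $\|f\|_{\mathcal C}^2=\sum_{i\in\mathcal C}f(\mathbf X_i)^2$.

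**Lemma A.1.** *If $F\in\mathcal G$, then $\mathbb E\|\widehat G-F\|^2\le C\delta_n^2$.*

*Proof.* For $G\in\mathcal G_n$ put $v=G-F$ and $\Delta(G)=\sum_{i\le n_0}\{v(\mathbf X_i)^2-2\varepsilon_iv(\mathbf X_i)\}$. With $\omega=1/(4+4L^2)$, Assumption 1 gives

$$\mathbb Ee^{-\omega\Delta(G)}\le\{\mathbb Ee^{-\omega v(\mathbf X)^2/2}\}^{n_0}\le e^{-\omega n_0\|v\|^2/4}.$$

Summing over $\mathcal G_n$ and using Jensen's inequality, we get $\mathbb E\{n_0\|\widehat G-F\|^2/4-\Delta(\widehat G)\}\le\omega^{-1}\log|\mathcal G_n|$. Since $\widehat G$ minimizes $\Delta$, we also have $\mathbb E\Delta(\widehat G)\le n_0\delta_n^2$. □

**Lemma A.2.** *Let $f=F-\widehat G$. With probability $1-o(1)$, for all sampled blocks and all $(\mathbf B,h)\in\mathcal D$,*

$$T\le C\{\|f\|_{\mathcal C}^2\log n+(D\log n)^{1/2}+b_n\}. \tag{A.1}$$

*On the same event, if $F\in\mathcal F(\rho)$ and $\mathbf B$ is the net point closest to the true matrix, then*

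$$T\ge\tfrac14\|f\|_{\mathcal C}^2-C_1|\mathcal C|h^{2s}-C\{Dh^{2s}\log n+(D\log n)^{1/2}+b_n\}. \tag{A.2}$$

*Proof.* Condition on the pool, the pilot and the sampled blocks. Counting grid cells gives

$$|\mathcal C_{l+1}|\le2\operatorname{rank}\boldsymbol\Pi_l\le C\{1+\operatorname{diam}\mathcal C/(2^lh)\}^d. \tag{A.3}$$

Summing a geometric series yields $\|\mathbf A\|_{\rm F}\le C\sqrt D$. Also $\|\mathbf A\|_{\rm op}\le l_*+1\le C\log n$. There are polynomially many triples $(\mathcal C,\mathbf B,h)$. By (T1) and sub-Gaussian tail bounds, with probability $1-o(1)$ all of them satisfy

$$|\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon|\le C\{(D\log n)^{1/2}+b_n\},\qquad\sum_l\max_G(\mathbf u_{l,G}^\top\boldsymbol\varepsilon)^2\le Cb_n,$$

$$2|f^\top\mathbf A\boldsymbol\varepsilon|\le C\|f\|_{\mathcal C}\log^{3/2}n\le\tfrac14\|f\|_{\mathcal C}^2+Cb_n.$$

Since $\widehat{\boldsymbol\epsilon}=f+\boldsymbol\varepsilon$, this proves (A.1).

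For (A.2), choose $G'\in\mathcal G_n$ within $\delta_n$ of the null component of $F$, and write $\mathbf u_l=\mathbf u_{l,G'}$. The matrix $\boldsymbol\Pi_l+\mathbf u_l\mathbf u_l^\top$ projects on the span of the piecewise polynomials and $G'-\widehat G$. By Taylor's theorem, this span approximates $f$ uniformly within $C\{(2^lh)^s+\delta_n\}$. The error $O(1/n)$ from discretizing $\mathbf B$ is absorbed in $\delta_n$. Subtracting the diagonal gives

$$f^\top(\boldsymbol\Pi_l-\operatorname{diag}\boldsymbol\Pi_l)f+(\mathbf u_l^\top f)^2\ge\tfrac12\|f\|^2_{\mathcal C_l\setminus\mathcal C_{l+1}}-C|\mathcal C_l|\{(2^lh)^{2s}+\delta_n^2\}.$$

By (A.3), $\|f\|^2_{\mathcal C_{l_*+1}}\le C$. For $1\le l\le l_*$, it also gives

$$|\mathcal C_l|(2^lh)^{2s}\le C(\operatorname{diam}\mathcal C)^d(2^lh)^{2s-d}\le C(1+Dh^{2s}).$$

Sum over $l$ and use $2(\mathbf u_l^\top\widehat{\boldsymbol\epsilon})^2\ge(\mathbf u_l^\top f)^2-2(\mathbf u_l^\top\boldsymbol\varepsilon)^2$. □

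**Lemma A.3.** *Let $a$ be large, $\rho\ge n^{-1/2}\log^4n$ and $e_j=2^j\rho^2/4$. Suppose $|f|\le3L$ and the mean of $f^2$ over the $N_1$ ordered units is at least $\rho^2/2$. Then there is a level $j$ at which, with probability at least $1-e^{-a/8}$, some sampled block has $\operatorname{diam}\mathcal C\le r$ and $\|f\|^2_{\mathcal C}>k_je_j$.*

*Proof.* We use a Calderón–Zygmund stopping argument. Call a level-$j$ block heavy if its mean of $f^2$ exceeds $e_j$, and let $\gamma_j$ be the fraction of such blocks. Since $2^{j_*}\ge cn/\log^4n$, no block at level $j_*$ is heavy.

Stop each unit at the first level where its block is not heavy. The units stopped at level $j$ form level-$j$ blocks with mean at most $e_j$. For $j\ge1$ they lie in heavy blocks of level $j-1$. Therefore $\rho^2/2\le e_0+\sum_{j\ge1}e_j\gamma_{j-1}$, which gives $\sum_j2^{j+1}\gamma_j\ge1$. Hence $\gamma_j\ge2^{-j}(j+1)^{-2}/4$ for some $j$.

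Blocks of this level that lie inside one cube correspond to nonoverlapping parameter intervals of the Peano curve. The sum of their $p$th powers of diameters is thus at most $C\tau^p$. At most $C\tau^{-d}$ blocks meet several cubes. Consequently,

$$\sum_{\mathcal C}\min(\operatorname{diam}\mathcal C,\tau)^p\le C\tau^{p-d}.$$

Assumption 3 gives $r\le\tau$, so at most $CN/n$ blocks have diameter above $r$. Their fraction is at most $C/\{a2^j(j+1)^4\}$, with $C$ free of $a$. For large $a$, a fraction at least $2^{-j}(j+1)^{-2}/8$ of the blocks has both required properties. All draws miss them with probability at most $e^{-a/8}$. □

For the lower bounds, fix the pool and the procedure's randomization. We may assume that exactly $n$ distinct units are labelled. Let $x_t$ be the $t$th selected point, which is determined by the earlier responses. Its centred response is $y_t=f(x_t)+\varepsilon_t$, with standard normal $\varepsilon_t$. Write $\mathbb P_0$ and $\mathbb E_0$ for the case $f=0$. The next lemma is a stopped form of the second moment method.

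**Lemma A.4.** *Let $\pi_1,\ldots,\pi_J$ be priors on functions bounded by $\lambda\le1$. Let $\mu_t(j)$ be the posterior mean of $f(x_t)$ under $\pi_j$ given $y_1,\ldots,y_{t-1}$, and put $Q_t(j,j')=\sum_{u\le t}\mu_u(j)\mu_u(j')$. For $\beta_1,\beta_2\ge0$, let $\mathcal E$ be the event that $Q_t(j,j)\le\beta_1$ and $Q_t(j,j')\le\beta_2$ for all $t$, all $j$ and all $j'\ne j$. The law $\overline{\mathbb P}$ of the data under $J^{-1}\sum\pi_j$ satisfies*

$$\operatorname{TV}(\overline{\mathbb P},\mathbb P_0)\le\mathbb P_0(\mathcal E^c)+\left[e^{n\lambda^4}\{J^{-1}e^{\beta_1}+(1-J^{-1})e^{\beta_2}\}-1\right]^{1/2}.$$

*Proof.* Let $L_t(j)$ be the likelihood ratio under $\pi_j$, and $\overline L_t$ its average over $j$. Given the past, the null expectation of $L_t(j)L_t(j')$ is $L_{t-1}(j)L_{t-1}(j')\,\mathbb Ee^{f(x_t)f'(x_t)}$, where $f,f'$ are independent draws from the two posteriors. Since $e^z\le1+z+z^2$ on $[-1,1]$, the last factor is at most $\exp\{\mu_t(j)\mu_t(j')+\lambda^4\}$. Thus

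$$L_t(j)L_t(j')\exp\{-Q_t(j,j')-t\lambda^4\}$$

is a supermartingale.

Let $t_*\le n$ be the last time up to which the constraints defining $\mathcal E$ hold. It is a stopping time because $Q_t$ is predictable. Optional stopping bounds $\mathbb E_0(\overline L_{t_*}-1)^2$ by the expression in square brackets. Finally,

$$\operatorname{TV}=\mathbb E_0(1-\overline L_n)_+\le\mathbb P_0(t_*<n)+\mathbb E_0|1-\overline L_{t_*}|.\qquad\square$$

**Proof of Theorem 1.**

Let $f=F-\widehat G$. Under the null, the expected sum of $\|f\|^2_{\mathcal C}$ over the sampled blocks is at most $n\mathbb E\|f\|^2\le Cn\delta_n^2$, by Lemma A.1. Markov's inequality and (A.1) give level $\alpha$ for large $C_0$.

Under the alternative, $\|f\|\ge\rho$ and $|f|\le3L$. Given the pilot, Chebyshev's inequality shows that the hypothesis of Lemma A.3 fails with probability at most $C/(N_1\rho^2)=o(1)$. Choose $a$ with $e^{-a/8}\le\alpha/2$, and consider the block supplied by that lemma. It has $e_j\le9L^2$.

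Take the largest grid bandwidth with $C_1h^{2s}\le e_j/8$. Then $h\asymp e_j^{1/(2s)}$, and

$$\tfrac14\|f\|_{\mathcal C}^2-C_1k_jh^{2s}\ge k_je_j/8\ge cn\rho^2/(j+1)^4. \tag{A.4}$$

We have $D\le C(1+r^de_j^{-d/(2s)})$ and $r^d\rho^{-d/s}\le n^2\rho_n^4/\log n$. Therefore

$$(D\log n)^{1/2}\le C(\log^{1/2}n+2^{-jd/(4s)}n\rho_n^2).$$

Treating $2s\ge d$ and $2s<d$ separately and using Assumption 3, we also get

$$Dh^{2s}\le C(1+r^d\rho^{2-d/s})\le C(1+n^{1-4\eta}\rho^2).$$

Now $j\le\log_2n$, $b_n\le n\rho^2/\log^5n$, and $(j+1)^42^{-jd/(4s)}$ is bounded. For large $\Gamma$, (A.4) thus exceeds the sum of the threshold in (2.1) and the remaining terms of (A.2). The test rejects. □

**Construction for Theorem 2.**

Fix $G_0\in\mathcal G$ and subtract it from the responses. We work with the transformed pool points $x=\boldsymbol\Lambda\mathbf X$. Put

$$h=\rho_n^{1/s},\quad\lambda=\kappa\rho_n,\quad m=n(h/r)^d,\quad R=n^{\eta/(20p^2)},\quad J=\lfloor R^{1/4}\rfloor.$$

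Then $m=\log n/(n\rho_n^4)$. Assumptions 3 and 4 give $N\le n^C$, $n\lambda^4\to0$, and

$$nm\lambda^4=\kappa^4\log n,\qquad\max\{(h/r)^{1/4},\ m^{-1}\log n,\ m\lambda^2,\ m/n\}\le R^{-20p}. \tag{A.5}$$

Let $\mathbf O=(\mathbf o_1,\ldots,\mathbf o_p)$ be a uniformly distributed orthogonal matrix, with expectation $\mathbb E_O$. For $0\le j\le J$ put $\theta_j=jR^{-4}$ and

$$\mathbf B_j=(\mathbf o_1\cos\theta_j+\mathbf o_{d+1}\sin\theta_j,\ \mathbf o_2,\ldots,\mathbf o_d).$$

Each $\mathbf B_j$ is a uniform $d$-frame, and $\|\mathbf B_j-\mathbf B_0\|_{\rm op}\le R^{-3}$. Write $x\sim_jx'$ if $\mathbf B_j^\top x$ and $\mathbf B_j^\top x'$ lie in the same cell of the grid of side $h$.

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on that cube except in a thin boundary layer. Given $\mathbf O$, let $\pi_j$ be the law of

$$f(x)=\lambda\sum_{k\in\mathbb Z^d}\xi_k\,\psi(\mathbf B_j^\top x/h-k) \tag{A.6}$$

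with independent uniform signs $\xi_k$. Put $\Psi_j(x)=\sum_k\psi(\mathbf B_j^\top x/h-k)\in[0,1]$. The likelihood factorizes over cells, so

$$\mu_t(j)=\lambda\Psi_j(x_t)\tanh\Big\{\lambda\sum_{u<t}\mathbf 1(x_u\sim_jx_t)\Psi_j(x_u)y_u\Big\}. \tag{A.7}$$

The transformed covariates have density at most $C\tau^{d-p}=Cn/(Nr^p)$. By (T3), with probability $1-o(1)$ the pool is *regular*, meaning that

$$\#\{\text{pool points in }Q\}\le C\{nr^{-p}\operatorname{vol}(Q)+\log n\} \tag{A.8}$$

for all rectangular boxes $Q$ of any orientation. Fix a regular pool. All bounds below are uniform over such pools and over procedures.

Let $w(z)=\min(1,h/|z|)^d$. For any $n$ distinct pool points $x_u$, any $x$ and any $v\ge h$,

$$\sum_{|x-x_u|\le v}w(x-x_u)\le C\{m(v/r)^{p-d}+\log n\},\qquad\sum_{|x-x_u|>v}w(x-x_u)\le m(r/v)^d.$$

The first bound follows from (A.8) on dyadic shells, since $d<p$. The second holds term by term. Taking $v=r$, $r/R$, $rR$ and $\sqrt{hr}$, and using (A.5), we obtain

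$$\sum_uw(x-x_u)\le Cm,\qquad\sum_{|x-x_u|\notin[r/R,\,rR]}w(x-x_u)\le Cm/R, \tag{A.9}$$

$$\sum_uw(x-x_u)^{3/2}\le CmR^{-20p}. \tag{A.10}$$

Let $V(j,j')$ count the pairs $(u,t)$ with both $x_u\sim_jx_t$ and $x_u\sim_{j'}x_t$.

**Proposition A.1.** *For every set of $n$ pool points, $\mathbb E_O\max_jV(j,j)\le Cnm$, and $\mathbb E_OV(j,j')\le Cnm/R$ for $j\ne j'$.*

*Proof.* For a single $j$, the first bound is the energy argument of Kaufman (1968). The difficulty is to take the maximum without loss.

Let $\varphi_v$ be the $\mathcal N(0,v^2\mathbf I_d)$ density. For $z\neq0$, the vector $\mathbf B_j^\top z/|z|$ has density $\sigma(\omega)\propto(1-|\omega|^2)^{(p-d-2)/2}$, which is Lipschitz on $|\omega|\le1/2$. Splitting the integral at that radius gives

$$\big|\mathbb E_O\varphi_v(\mathbf B_j^\top z)-\sigma(0)|z|^{-d}\big|\le Cv|z|^{-d-1},\qquad v\le|z|. \tag{A.11}$$

Together with $\varphi_v\le Cv^{-d}$, this shows that

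$$h^d\,\mathbb E_O\varphi_v(\mathbf B_j^\top z)\le Cw(z)\quad(v\ge h),\qquad\Pr\nolimits_O(x\sim_jx')\le Cw(x-x'). \tag{A.12}$$

Put $I_v(j)=h^d\sum_{u,t}\varphi_v\{\mathbf B_j^\top(x_u-x_t)\}$ and $h'=r/R^2\ge h$. Then $V(j,j)\le CI_h(j)$. The Fourier transform of $\varphi_h-\varphi_{h'}$ is nonnegative, so $I_h(j)-I_{h'}(j)\ge0$.

Write $z=x_u-x_t$. In the expectation of this difference, pairs with $|z|<r/R$ contribute at most $Cnm/R$, by (A.9) and (A.12). For every other pair the leading terms in (A.11) cancel, leaving at most $Cw(z)/R$. Hence $\mathbb E_O\{I_h(j)-I_{h'}(j)\}\le Cnm/R$.

Pairs with $|z|>rR$ contribute at most $Cnm/R$ to $\mathbb E_OI_{h'}(j)$. The remaining pairs have $|(\mathbf B_j-\mathbf B_0)^\top z|\le h'$, so $\varphi_{h'}(\mathbf B_j^\top z)\le C\varphi_{2h'}(\mathbf B_0^\top z)$.

Thus $I_h(j)$ is at most $CI_{2h'}(0)$ plus a nonnegative remainder of mean at most $Cnm/R$. Summing the remainders over $j$ and using $\mathbb E_OI_{2h'}(0)\le Cnm$ gives

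$$\mathbb E_O\max_jV(j,j)\le Cnm(1+J/R)\le Cnm.$$

Now let $j\ne j'$. Since $|\sin(\theta_j-\theta_{j'})|\ge R^{-4}/2$, a pair counted by $V(j,j')$ has $|(\mathbf o_1,\ldots,\mathbf o_{d+1})^\top z|\le ChR^4$. This has probability at most $C(hR^4/|z|)^{d+1}$, also when $d+1=p$. For $|z|\ge r/R$, that is at most $Cw(z)R^{4d+5}h/r\le Cw(z)/R$. The closer pairs are handled by (A.12), and (A.9) completes the proof. □

Under $\mathbb P_0$ the data are independent of $\mathbf O$. The next result refers to their joint law.

**Proposition A.2.** *$\max_{t,j,j'}\{Q_t(j,j')-\lambda^4V(j,j')\}_+=o_p(1)$.*

*Proof.* Call $x,x'$ *$j$-neighbours* if $x\sim_jx'$ and $|x-x'|\le rR$. The $j$-neighbours of a point lie in a box of volume $h^d(2rR)^{p-d}$. By (A.8), the pool contains at most $\overline m=mR^p$ of them. For a pool point $x$, define

$$K_u^j(x)=\Psi_j(x_u)\mathbf 1(x_u\text{ is a $j$-neighbour of }x),\qquad S_t^j(x)=\sum_{u<t}K_u^j(x)y_u.$$

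Define $\widetilde S_t^j(x)$ in the same way from the $x_u\sim_jx$ with $|x-x_u|>rR$.

The weights $K_u^j(x)$ are predictable and their squares sum to at most $\overline m$. For fixed $\mathbf O$, each $S_t^j(x)$ is therefore sub-Gaussian with variance proxy $\overline m$. Put $U=\overline m^{1/2}+\max_{j,t,x}|S_t^j(x)|$ and $W=1+\max_u|y_u|$. For every fixed $q$ and every $\mathbf O$,

$$\mathbb E_0U^q\le C_q(\overline m\log n)^{q/2},\qquad\mathbb E_0W^q\le C_q(\log n)^{q/2}. \tag{A.13}$$

Fix a constant $q\ge4$ with $(nN)^{2/q}\le R^{1/4}$. Let $\langle\cdot,\cdot\rangle$ denote the inner product of square-integrable functions of $\mathbf O$.

*Step 1: linearization.* Put $\nu_t(j)=\lambda^2\Psi_j(x_t)S_t^j(x_t)$. From (A.7) and $|\tanh(v+v')-v|\le|v'|+|v|^3$,

$$|\mu_t(j)-\nu_t(j)|\le\lambda^2|\widetilde S_t^j(x_t)|+\lambda^4U^3.$$

As a function of $\mathbf O$, $\widetilde S_t^j(x)$ is a martingale with values in a Hilbert space. By (A.9) and (A.12), its squared increments sum to at most $CW^2m/R$. Apply (T2) and sum the $q$th moments over all $(t,x)$ to get

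$$\mathbb E_0\max_{t,x}\mathbb E_O\widetilde S_t^j(x)^2\le CmR^{-3/4}\log n.$$

With (A.5) and (A.13), this yields

$$\mathbb E_0\mathbb E_O\sum_{j,t}\{\mu_t(j)-\nu_t(j)\}^2\le CR^{-1/2}\log^2n. \tag{A.14}$$

*Step 2: fluctuations of the products.* Fix $j,j'$, possibly equal, and put

$$Z_t(x)=\Psi_j(x)\Psi_{j'}(x)\Big\{S_t^j(x)S_t^{j'}(x)-\sum_{u<t}K_u^j(x)K_u^{j'}(x)\Big\}.$$

Then

$$\sum_{u\le t}\nu_u(j)\nu_u(j')\le\lambda^4V(j,j')+\lambda^4\sum_{u\le t}Z_u(x_u). \tag{A.15}$$

The last sum need not be centred, because the procedure chooses $x_u$ after seeing the earlier responses. We show instead that its terms are nearly orthogonal as functions of $\mathbf O$, whichever points are chosen.

We have $Z_t(x)=\sum_{u<t}\zeta_u(x)$, with the martingale differences

$$\zeta_u=\Psi_j\Psi_{j'}\{(K_u^jS_u^{j'}+K_u^{j'}S_u^j)y_u+K_u^jK_u^{j'}(y_u^2-1)\}.$$

Let $\chi_u(x)$ indicate that $x_u$ is a $j$-neighbour or a $j'$-neighbour of $x$. Then

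$$|Z_t(x)|\le2U^2,\quad|\zeta_u(x)|\le3UW^2\chi_u(x),\quad\mathbb E_O\chi_u(x)\le Cw(x-x_u),\quad\sum_t\chi_u(x_t)\le2\overline m.$$

For deterministic $t,t',x,x'$,

$$\begin{aligned}\langle Z_t(x),Z_{t'}(x')\rangle={}&\sum_{u<t}\langle\zeta_u(x),Z_{u\wedge t'}(x')\rangle+\sum_{u<t'}\langle Z_{u\wedge t}(x),\zeta_u(x')\rangle\\&+\sum_{u<t\wedge t'}\langle\zeta_u(x),\zeta_u(x')\rangle.\end{aligned} \tag{A.16}$$

The first two sums consist of real martingale differences. By Hölder's inequality in $\mathbf O$, the $u$th term of the first is bounded in absolute value by $CW^2(\mathbb E_OU^{12})^{1/4}w(x-x_u)^{3/4}$. The second sum is symmetric. By (T2), (A.10) and (A.13), both have $L^q(\mathbb P_0)$ norm at most

$$C\,\overline m^{3/2}(mR^{-20p})^{1/2}\log^{5/2}n.$$

Maximizing over the $(nN)^2$ quadruples $(t,t',x,x')$ costs a factor $R^{1/4}$. The expected maximum of the absolute values of these two sums is thus at most $m^2R^{-8p}$. This bound allows us to substitute $x=x_t$ and $x'=x_{t'}$.

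For the third sum in (A.16), we use (A.5) and (A.13) directly:

$$\mathbb E_0\sum_{t,t',u}|\langle\zeta_u(x_t),\zeta_u(x_{t'})\rangle|\le36n\overline m^2\,\mathbb E_0\mathbb E_O(U^2W^4)\le Cn\overline m^3\log^3n\le(nm)^2R^{-8p}.$$

Consequently, $\mathbb E_0\sum_{t,t'}|\langle Z_t(x_t),Z_{t'}(x_{t'})\rangle|\le C(nm)^2R^{-8p}$.

As in the Rademacher–Menshov argument, write each initial segment of $\{1,\ldots,n\}$ as a union of $O(\log n)$ dyadic intervals and apply the Cauchy–Schwarz inequality. Each pair $(t,t')$ lies in $O(\log n)$ dyadic intervals, so

$$\mathbb E_0\mathbb E_O\max_t\Big\{\lambda^4\sum_{u\le t}Z_u(x_u)\Big\}^2\le CR^{-8p}\log^4n.$$

Since $J^2\le R^{1/2}$, the last term of (A.15) is $o_p(1)$ uniformly in $t,j,j'$.

*Step 3: conclusion.* By (A.15) and Proposition A.1, $\max_j\sum_t\nu_t(j)^2=O_p(\log n)$. By (A.14) and the Cauchy–Schwarz inequality, replacing $\nu$ with $\mu$ changes the left side of (A.15) by $o_p(1)$, uniformly. □

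**Proof of Theorem 2.**

Proposition A.1 and (A.5) give

$$\mathbb E_O\max_j\lambda^4V(j,j)\le C\kappa^4\log n,\qquad\mathbb E_O\max_{j\ne j'}\lambda^4V(j,j')\le CJ^2R^{-1}\log n\to0.$$

For each $\mathbf O$, apply Lemma A.4 with $\beta_1=\frac12\log J\asymp\log n$ and $\beta_2=\kappa^8$. Proposition A.2 and Markov's inequality show that

$$\mathbb E_O\operatorname{TV}(\overline{\mathbb P},\mathbb P_0)\le C\kappa^4+o(1). \tag{A.17}$$

Condition $\mathbf O$ on $\|(\mathbf I-\mathbf P)\mathbf B_0\|_{\rm op}\le1/2$. This event has a positive probability depending only on $p$ and $d$, so (A.17) persists with a larger $C$. Average over $\mathbf O$, the pool and the randomization. The resulting prior does not depend on the pool, and its mixture is within total variation $C\kappa^4+o(1)$ of the law under $G_0$.

It remains to show that $F(\mathbf x)=G_0(\mathbf x)+f(\boldsymbol\Lambda\mathbf x)$ lies in $\mathcal F(\lambda/2)$ with prior probability $1-o(1)$.

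*Directions and smoothness.* Every $\mathbf v$ in the range of $\mathbf B_j$ has $|(\mathbf I-\mathbf P)\mathbf v|\le|\mathbf P\mathbf v|$. Hence $|(\mathbf I-\mathbf P)\boldsymbol\Lambda\mathbf v|\le\tau|\boldsymbol\Lambda\mathbf v|$ and $|\mathbf v|/\sqrt2\le|\boldsymbol\Lambda\mathbf v|\le|\mathbf v|$. Thus $\boldsymbol\Lambda\mathbf B_j=\mathbf B\mathbf H$, where $\mathbf B\in\mathcal B_\tau$ and the singular values of $\mathbf H$ lie in $[2^{-1/2},1]$. It follows that $F-G_0=M(\mathbf B^\top\cdot)$. Since $\lambda=\kappa h^s$, we have $M\in\mathcal H(s,L)$ for small $\kappa_0$.

*Separation.* The vector $\mathbf B_j^\top\boldsymbol\Lambda\mathbf X$ has uniformly bounded density and support. A sufficiently thin fixed boundary layer for $\psi$ therefore ensures $\|F-G_0\|^2\ge3\lambda^2/4$.

The bumps in (A.6) have disjoint supports and squared norms at most $Ch^d$. By Hoeffding's inequality, the projection of $F-G_0$ on any fixed line in $L^2(P_{\mathbf X})$ has norm above $\lambda/2$ with probability at most $2\exp(-ch^{-d})$. Apply this to the lines spanned by $G-G_0$, $G\in\mathcal G_n$. We have

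$$h^{-d}\ge(r/h)^d=n^2\rho_n^4/\log n,\qquad\log|\mathcal G_n|\le n\rho_n^2=o(h^{-d}).$$

So, with probability $1-o(1)$, $F$ is at distance at least $\lambda/\sqrt2$ from $\mathcal G_n$. Its distance from $\mathcal G$ is then at least $\lambda/\sqrt2-\delta_n\ge\lambda/2$. □

**Proof of Corollary 2.**

Use the prior constructed for $N=n$. For every procedure and pool size, the mixture likelihood ratio $\overline L_n$ is the same function of the labelled pairs. Thus $\operatorname{TV}=\mathbb E_0(1-\overline L_n)_+$ depends on the procedure only through the null law of those pairs. It therefore differs by $o(1)$ from its value for $n$ independent pairs, which was bounded in the proof of Theorem 2. □

**Proof of Proposition 1.**

Use (A.6) on the untransformed covariates, with $J=1$, a frame spanning the range of $\mathbf P$, $h=(\rho_n^\circ)^{1/s}$ and $\lambda=\kappa\rho_n^\circ$. The smoothness and separation arguments above still apply, since $h^{-d}=nN(\rho_n^\circ)^4\ge n^2(\rho_n^\circ)^4$.

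Because $Nh^d\ge n^{4\eta}$, (T3) shows that with probability $1-o(1)$ every cell contains at most $CNh^d$ pool points. Let $S_{k,t}$ be the weighted sum of the first $t$ responses over cell $k$, as in (A.7). Doob's inequality gives

$$\mathbb E_0Q_n(1,1)\le C\lambda^4Nh^d\sum_k\mathbb E_0\max_tS_{k,t}^2\le C\lambda^4nNh^d=C\kappa^4.$$

Lemma A.4 with $\beta_1=\kappa^2$ yields $\operatorname{TV}\le C\kappa+o(1)$, which is below $1-2\alpha$ for small $\kappa$. □
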